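# Distributed quantile regression with a capped ADMM solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu et al. (2021) fit a quantile regression to $N=nK$ observations on $K$ machines by repeatedly minimizing an unsmoothed surrogate loss, with at most $M$ ADMM iterations per round of communication. Their theory concerns the exact minimizer. We ask what the capped algorithm estimates, and find that it can be much better than the estimator it is meant to compute. We work in fixed dimension, with an intercept, bounded continuous covariates and a Lipschitz error density. When $K/n\to\infty$, no exact minimizer is $\sqrt N$-consistent, whatever the number of rounds. The capped algorithm, started from the exact local fit and warm-started between rounds, attains the efficiency of the pooled estimator with $K$ equal to any power of $n$. This holds for penalties $\lambda\gg n^{-1/2}$ and caps $M\ll n\min(1,\lambda)$, with polylogarithmic margins in both. In this range, the output after $B$ rounds is asymptotically equivalent to the pooled estimator if and only if $2\mu BM/(n\lambda)-\log K\to\infty$, where $\mu$ is an explicit eigenvalue. We also obtain the limiting distribution at the critical number of rounds.

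*Keywords:* ADMM; Distributed computing; Early stopping; Quantile regression; Surrogate loss

## 1. Introduction

Surrogate loss methods fit a model to distributed data by exchanging gradients only. One machine, the master, minimizes its own loss plus a linear correction computed from all machines [2,3]. Hu et al. [1] carried this idea over to quantile regression without smoothing the check loss. Their master runs the alternating direction method of multipliers (ADMM) with a fixed penalty $\lambda$ and a cap $M$ on the number of iterations. Their asymptotic analysis is about the exact minimizer and involves neither $\lambda$ nor $M$.

In this paper we ask whether the cap is merely a source of numerical error. It is not. An exact minimizer interpolates an observation on the master, so its error is at least of order $1/n$, where $n$ is the local sample size. This rules out $\sqrt N$-consistency when $K\gg n$. We prove that the capped algorithm passes this barrier. Under the conditions of Section 4, we give an expansion of its output that is uniform over all rounds. The expansion yields a necessary and sufficient number of rounds and the limiting distribution.

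The barrier at $K\asymp n$ is familiar from the averaging of local estimators [4]. For the unsmoothed surrogate, Wang and Lian [5] bound the error of exact penalized minimizers. Chen et al. [6] replace minimization by stochastic subgradient steps, and their bound for non-smooth losses retains a term governed by the master's sample size. Smoothing methods [7,8] do accommodate many machines, and with suitable bandwidths they need fewer rounds than the algorithm studied here. Other recent proposals use different protocols [9,10]. For smooth losses, inexact and proximally damped surrogate steps are analyzed in [11,12]. To our knowledge, pooled efficiency for $K\gg n$ has not been established for an iteration on the unsmoothed surrogate, and no exact round count is known for the algorithm of [1].

We use three known ideas. Subgradient descent on such losses converges linearly at scales where the empirical loss looks smooth [13]. ADMM is nonexpansive [14]. On a fixed active set it is a damped rotation [15,16]. The new work is at scale $1/n$, where a single observation on the master can hold the iterate in place. We show that the rotation releases it.

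Section 2 recalls the surrogate loss, and Section 3 specifies the algorithm. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. The surrogate loss

There are $N=nK$ independent copies of $(y,x)$, with $n$ on each machine. They satisfy
$$y=x^\top\beta_0+\epsilon,\qquad P(\epsilon\le0\mid x)=\tau\in(0,1).$$
The master's observations are indexed by $i=1,\dots,n$, with design matrix $X$ and response vector $\mathbf y$.

Put $\psi_\tau(u)=\tau-I(u\le0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. Let $L_1(\beta)$ and $T_N(\beta)$ be the averages of $\rho_\tau(y-x^\top\beta)$ over the master and over all machines. Let $\widehat\beta_n$ and $\widehat\beta_N$ minimize them. We write $\nabla$ for the subgradient formed with $\psi_\tau$, which is the choice $\xi=\tau-1$ in [1].

At a current estimate $\beta'$, the surrogate loss is
$$\widetilde L(\beta)=L_1(\beta)+g^\top\beta,\qquad g=\nabla T_N(\beta')-\nabla L_1(\beta').\tag{1}$$

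## 3. Algorithm

The ADMM step of [1] for (1) is
$$\begin{aligned}
\beta^{m+1}&=(X^\top X)^{-1}\{X^\top(\mathbf y-r^m-\theta^m/\lambda)-g/\lambda\},\\
r_i^{m+1}&=\arg\min_r\Big\{\rho_\tau(r)+\tfrac{n\lambda}{2}\big(r-y_i+x_i^\top\beta^{m+1}+\theta_i^m/\lambda\big)^2\Big\},\\
\theta^{m+1}&=\theta^m+\lambda(X\beta^{m+1}+r^{m+1}-\mathbf y).
\end{aligned}\tag{2}$$
We number the steps consecutively across rounds. Step $m$ belongs to round $b(m)=\lfloor m/M\rfloor$, and $\beta^{(b)}=\beta^{bM}$.

**Capped algorithm.**

1. Set $\beta^0=\widehat\beta_n$ and $r^0=\mathbf y-X\beta^0$. Let $\theta^0$ be an optimal multiplier for the master's own problem, so that $-n\theta_i^0\in\partial\rho_\tau(r_i^0)$.
2. For $b=0,\dots,B-1$, compute $g$ at $\beta^{(b)}$ and take $M$ steps of (2) from the current triple $(\beta,r,\theta)$.
3. Return $\beta^{(B)}$.

This is Algorithm 2 of [1] with three conventions. The initial fit, which needs no communication, is exact. The triple is carried from one round to the next. Every round uses all $M$ steps.

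Define
$$h=\frac1{n\lambda},\qquad \gamma=Mh,\qquad \widehat\Sigma=\frac{X^\top X}{n},\qquad e_i^m=y_i-x_i^\top\beta^m,\qquad \alpha^m=-n\theta^m,$$
and put $\alpha^{-1}=\alpha^0$. Let $\Pi_I$ denote projection onto an interval $I$. Eliminating $r$ from (2) gives, with $b=b(m)$,
$$\alpha_i^{m+1}=\Pi_{[\tau-1,\tau]}\big(\alpha_i^m+e_i^{m+1}/h\big),\qquad
\beta^{m+1}=\beta^m-h\widehat\Sigma^{-1}\nabla T_N(\beta^{(b)})+hF^m,\tag{3}$$
where
$$F^m=(X^\top X)^{-1}\sum_{i=1}^n x_i\{2\alpha_i^m-\alpha_i^{m-1}-\psi_\tau(e_i^{bM})\}.\tag{4}$$
We call observation $i$ *inactive* at step $m$ if $\alpha_i^m=\alpha_i^{m-1}=\psi_\tau(e_i^{bM})$, and *active* otherwise. Only active observations contribute to $F^m$.

## 4. Asymptotic properties

We use the following conditions. The quantities $K,\lambda,M,B$ may depend on $n$.

**C1.** The dimension $p\ge2$ is fixed, and $x=(1,z^\top)^\top$, where $z$ has a bounded density with bounded support.

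**C2.** The conditional density $f(\cdot\mid x)$ of $\epsilon$ is bounded and Lipschitz, uniformly in $x$, and $\inf_x f(0\mid x)>0$.

**C3.** $n\to\infty$, $K\ge2$ and $\log N=n^{o(1)}$.

**C4.** $\lambda\ge n^{-1/2}(\log N)^{100}$ and $1\le M\le n\min(1,\lambda)(\log N)^{-100}$.

Condition C3 allows $K$ to be any power of $n$. Given C3, condition C4 holds for all fixed $\lambda$ and $M$ once $n$ is large. The exponent 100 is chosen for convenience.

Let $\Sigma_0=E(xx^\top)$ and $\Sigma_1=E\{f(0\mid x)xx^\top\}$, and put
$$\Omega=\tau(1-\tau)\Sigma_1^{-1}\Sigma_0\Sigma_1^{-1},\qquad A=I-\gamma\Sigma_0^{-1}\Sigma_1.$$
Let $\mu>0$ be the smallest eigenvalue of $\Sigma_0^{-1}\Sigma_1$.

The first result is elementary and records what exact minimization cannot do.

**Theorem 1.** *Assume C1, C2 and $K\ge2$. There is a constant $C$ such that, for every $t>0$,*
$$P\Big(\text{for some }\beta',\text{ some minimizer }\beta\text{ of (1) has }\sqrt N\|\beta-\beta_0\|\le t\Big)\le Ct\sqrt{n/K}.$$

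The bound covers every starting value and every number of rounds. In particular, Remark 1 of [1], which gives the exact minimizer the pooled limit, needs a restriction on $K$. The capped algorithm behaves differently.

**Theorem 2.** *Under C1–C4, the capped algorithm satisfies*
$$\sup_{B\ge0}\ \frac{\|\beta^{(B)}-\widehat\beta_N-A^B(\widehat\beta_n-\widehat\beta_N)\|}{n^{-1/2}(1-\gamma\mu)^B+N^{-1/2}}\xrightarrow{p}0.$$

**Theorem 3.** *Assume C1–C4, and let $B=B_n$ be deterministic.*

*(i) $\sqrt N(\beta^{(B)}-\widehat\beta_N)\xrightarrow{p}0$ if and only if*
$$\frac{2\mu BM}{n\lambda}-\log K\to\infty.\tag{5}$$

*(ii) If $(K-1)A^B\Omega(A^B)^\top\to\Omega'$, then $\sqrt N(\beta^{(B)}-\beta_0)\xrightarrow{d}N(0,\Omega+\Omega')$.*

**Remark 1.** For fixed $\lambda$ and $M$ and growing $K$, the critical number of rounds is $n\lambda\log K/(2\mu M)$. It is logarithmic in $K$, as suggested in [1], but proportional to $n$. For fixed $\lambda$ and the largest cap in C4, $O(\log^{101}N)$ rounds suffice.

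**Remark 2.** If $f(0\mid x)$ is constant, the covariance in (ii) has the form $D\Sigma_1^{-1}\Sigma_0\Sigma_1^{-1}$ used in [1], with
$$D=\tau(1-\tau)\big\{1+\lim\,(K-1)(1-\gamma\mu)^{2B}\big\}.$$

**Remark 3.** Theorem 2 says that a round acts as one preconditioned gradient step on the pooled loss. This does not follow from a bound on $\|F^m\|$. One active observation can contribute order $1/n$ to $F^m$, which is as large as the pooled gradient at distance $1/n$ from $\widehat\beta_N$. The proof bounds the time for which each such observation stays active.

## 5. Conclusions

Under C1–C4, the iteration cap changes the statistical behavior of the algorithm of [1]. Exact minimization fails when $K\gg n$, while the capped algorithm is efficient once (5) holds.

Our results do not cover caps of order $n\lambda$ or larger, growing dimension, or a capped initial fit. They are asymptotic, and the simulation settings of [1] lie outside C1 and C4. It remains open to find the largest cap for which pooled efficiency survives when $K\gg n$.

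## Appendix A. Proofs

### A.1. Proof of Theorem 1

Suppose that a minimizer $\beta$ interpolates no observation on the master. Then $\widetilde L$ is differentiable there, so
$$\nabla L_1(\beta)-\nabla L_1(\beta')+\nabla T_N(\beta')=0.$$
The second coordinate of this equation is a linear relation among the $N$ copies of $z_1$. Its coefficients come from a finite deterministic set, and they are nonzero for observations outside the master. By C1, almost surely no such relation holds.

Hence every minimizer satisfies $\epsilon_i=x_i^\top(\beta-\beta_0)$ for some $i\le n$. The event in the theorem therefore implies $\min_{i\le n}|\epsilon_i|\le Ct/\sqrt N$. By C2, this has probability at most $Cnt/\sqrt N$. ∎

### A.2. Preliminary estimates

The algorithm is equivariant under invertible linear changes of $x$. We may therefore take $\Sigma_0=I$ and write $H=\Sigma_1$. Constants $c,C>0$ do not depend on $n,K,\lambda,M$ or the step, and $n$ is large. Put $\Lambda=\log N$ and $\nu=\Lambda^{-100}$. By C4,
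$$h\sqrt n\le\nu,\qquad\gamma\le\nu,\qquad M/n\le\nu.$$
By C3, any negative power of $n$ is eventually smaller than any negative power of $\Lambda$. Let $\check\beta$ be the quantile regression estimator computed from machines $2,\dots,K$.

**Lemma 1.** *With probability tending to one, the following hold.*

*(a) $\|\widehat\Sigma-I\|\le C\sqrt{\Lambda/n}$.*

*(b) For all $\beta$ and $w\ge0$, at most $C(nw+\Lambda)$ indices $i\le n$ satisfy $|y_i-x_i^\top\beta|\le w$.*

*(c) $\|\widehat\beta_N-\beta_0\|\le C\sqrt{\Lambda/N}$ and $\widehat\beta_N-\beta_0=-H^{-1}\nabla T_N(\beta_0)+O\{(\Lambda/N)^{3/4}\}$. The same holds with $(n,L_1)$ in place of $(N,T_N)$.*

*(d) For all $\|\delta\|\le1$,*
$$\|\nabla T_N(\widehat\beta_N+\delta)-H\delta\|\le C\big(\|\delta\|^2+\sqrt{\|\delta\|\Lambda/N}+\Lambda/N\big).$$

*(e) If $K>n^{3/4}$, then $\|\check\beta-\widehat\beta_N\|\le n^{-6/5}$.*

*Proof.* Part (a) is Hoeffding's inequality. We next use the relative deviation inequality [17, Theorem 5.1]. For a class of finite VC dimension and a sample of size $k$, with probability at least $1-1/k$, all sets $G$ in the class satisfy
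$$|P_kG-PG|\le C\big(\sqrt{PG\log k/k}+\log k/k\big).$$
Applied to slabs, this gives (b).

Let $S$ be the sample subgradient of one of the three samples, of size $k\in\{n,N-n,N\}$. Apply the inequality to the sets $\{x^\top\beta'<y\le x^\top\beta,\ \pm x_{(j)}>a\}$, where $x_{(j)}$ is a coordinate of $x$, and integrate over $a\ge0$. Together with C2, this gives
$$\|S(\beta)-S(\beta')-H(\beta-\beta')\|\le C\big(wd+\sqrt{d\Lambda/k}+\Lambda/k\big)\tag{6}$$
whenever $\beta,\beta'$ are within $w$ of $\beta_0$ and $d=\|\beta-\beta'\|$.

Also $\|S(\beta_0)\|\le C\sqrt{\Lambda/k}$. So (6) makes $(\beta-\beta_0)^\top S(\beta)$ positive on a sphere of radius $C\sqrt{\Lambda/k}$ about $\beta_0$. By convexity, every minimizer lies inside that sphere. Almost surely a minimizer interpolates at most $p$ observations, so $\|S\|\le C/k$ there. Now (6) yields (c) and (d).

Finally,
$$\nabla T_N(\check\beta)=K^{-1}\nabla L_1(\check\beta)+O(1/N)=O\big(K^{-1}\sqrt{\Lambda/n}\big).$$
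By (d), $\|\check\beta-\widehat\beta_N\|\le C(K^{-1}\sqrt{\Lambda/n}+\Lambda/N)$, which gives (e). ∎

Put $\Delta=\widehat\beta_n-\widehat\beta_N$. By (c) and the Lindeberg–Feller theorem,
$$\Big(\sqrt N(\widehat\beta_N-\beta_0),\ \sqrt{N/(K-1)}\,\Delta\Big)\xrightarrow{d}N(0,\Omega)\otimes N(0,\Omega),\tag{7}$$
because the two linear terms are uncorrelated and each has covariance $\Omega$.

Let $P_\mu$ be the orthogonal projection onto $\ker(H-\mu I)$, and let $u=\sqrt nP_\mu\Delta$. By (7), the event
$$\mathcal E=\{\sqrt n\|\Delta\|\le C_0,\ \|u\|\ge1/C_0\}$$
has probability arbitrarily close to one when $C_0$ and $n$ are large. From now on, constants may depend on $C_0$.

The iterates will approach $\widehat\beta_N$ along the ray spanned by $u$. To describe how the master's observations meet this ray, define
$$d_i=n(y_i-x_i^\top\widehat\beta_N),\qquad v_i=x_i^\top u,\qquad s_i=\sin\vartheta_i=\{x_i^\top(X^\top X)^{-1}x_i\}^{1/2},$$
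with $\vartheta_i\in[0,\pi/2]$. By C1 and Lemma 1(a), $ns_i^2\asymp1$. Call $i$ *slow* if $|d_i|\le\Lambda^3$.

**Lemma 2.** *Let $K>n^{3/4}$. On $\mathcal E$, outside an event of probability $o(1)$:*

*(a) $|d_i|\ge\Lambda^{-1}$ for all $i$.*

*In addition, every slow $i$ satisfies:*

*(b) $|v_i|\ge\Lambda^{-4}$;*

*(c) $|d_j-t_iv_j|\ge\Lambda^{-4}$ for all $j\ne i$, where $t_i=d_i/v_i$;*

*(d) $\big|\mu|d_i|/(ns_i^2)-1\big|\ge\Lambda^{-1}$;*

*(e) $Ms_i\le1$ or $|\sin(M\vartheta_i)|\ge\Lambda^{-7}$.*

*Proof.* Introduce the proxies
$$\check d_i=n(y_i-x_i^\top\check\beta),\qquad u^{ij}=P_\mu H^{-1}n^{-1/2}\sum_{l\le n,\ l\ne i,j}x_l\psi_\tau(\epsilon_l).$$
By Lemma 1(c,e), they differ from $d_i$ and $u$ by $O(n^{-1/5})$, uniformly in $i,j$. It therefore suffices to bound the probability of violations for the proxies, with doubled thresholds. For (c) we assume (b) and replace $t_i$ by $\check d_i/(x_i^\top u^{ij})$.

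Given all data except $y_i$, the density of $\check d_i$ is at most $C/n$. So (a) and (d) fail with probability $O(1/\Lambda)$. Moreover, $|\check d_i|\le2\Lambda^3$ has conditional probability at most $C\Lambda^3/n$.

Condition C1 implies $P(|x^\top w|\le t)\le Ct/\|w\|$. Taking $w=u^{ii}$, which is independent of observation $i$, shows that (b) fails with probability $O(\Lambda^3\Lambda^{-4})$.

For (c), integrate first over $y_j$ and then over $y_i$. Each pair contributes at most $C(\Lambda^{-4}/n)(\Lambda^3/n)$, so the total is $O(1/\Lambda)$.

For (e), we may assume $M\ge c\sqrt n$. The Sherman–Morrison formula gives
$$\tan^2\vartheta_i=x_i^\top\Big(\sum_{l\ne i}x_lx_l^\top\Big)^{-1}x_i.$$
Fix the other covariate vectors, whose Gram matrix may be assumed to have eigenvalues in $[n/2,2n]$. Vary only the first original coordinate $z_{i1}$, over a fixed bounded interval containing its support. Then $n\tan^2\vartheta_i$ is a quadratic whose values and leading coefficient are of order one. If $z_*$ is its vertex,
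$$|\partial(M\vartheta_i)/\partial z_{i1}|\ge cMn^{-1/2}|z_{i1}-z_*|.$$
The phase $M\vartheta_i$ is monotone on each side of $z_*$, and it comes within 1 of at most $CM/\sqrt n$ multiples of $\pi$. Treating $|z_{i1}-z_*|\le\Lambda^{-7/2}$ separately, we find that $|\sin(M\vartheta_i)|<\Lambda^{-7}$ on a set of length $O(\Lambda^{-7/2})$. By C1, (e) fails with probability $O(\Lambda^3\Lambda^{-7/2})$. ∎

### A.3. Passing one observation

The next lemma is deterministic. It describes (3) when at most one given observation is active.

**Lemma 3.** *Let $s=\sin\vartheta\asymp n^{-1/2}$ with $\vartheta\in(0,\pi/2)$, and let $a\ge c/\Lambda$ with $|a-1|\ge1/\Lambda$. Assume that $M\le\nu n$, and that $Ms\le1$ or $|\sin(M\vartheta)|\ge\Lambda^{-7}$. Over consecutive rounds, consider*
$$Q^{m+1}=Q^m+s(a_b+\chi_b-2\ell^m+\ell^{m-1}),\qquad \ell^{m+1}=\Pi_{[0,1]}(\ell^m+sQ^{m+1}),\tag{8}$$
*where $b=b(m)$ and $|a_b-a|\le C\Lambda^{-10}$. Here $\chi_b\in\{0,1\}$ equals 1 if $Q^{bM}>0$ and 0 if $Q^{bM}<0$. Suppose that $Q^m<0$ and $\ell^m=\ell^{m-1}=0$ at the first step.*

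*Then $\ell^m=\ell^{m-1}=\chi_{b(m)}$ at all but $C\Lambda^7(M+\sqrt n)$ steps.*

*Proof.* A finite sequence can be extended, so assume that (8) runs indefinitely. Put $a'=a_b+\chi_b$ and $V^m=Q^m-s(\ell^m-\ell^{m-1})$. Then
$$Q^{m+1}=V^m+s(a'-\ell^m),\qquad V^{m+1}=V^m+s(a'-\ell^{m+1}).\tag{9}$$
Since $\ell^m-\ell^{m-1}$ lies between $0$ and $sQ^m$, the numbers $V^m$ and $Q^m$ have the same sign.

Encode the state by the complex number $Z=(\ell-a')\cos\vartheta+\mathrm iV$. By (9), a step in which the projection is not binding multiplies $Z$ by $e^{-\mathrm i\vartheta}\cos\vartheta$.

No step increases $|Z-\widetilde Z|$ for two solutions with the same $a'$. To see this, let $w,q$ be their differences in $\ell,V$, and let $w',q'$ be the differences after the step. The projection gives $w'^2\le w'(w\cos^2\vartheta+sq)$, and $q'=q-sw'$. Hence
$$w'^2+q'^2\le q^2+(2ww'-w'^2)\cos^2\vartheta\le q^2+w^2\cos^2\vartheta.$$

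*Release.* Suppose that $\chi_b=1$. Then $V^{bM}\ge0$, and $V$ increases by at least $sa/2$ per step. So $\chi=1$ in all later rounds, and $Q^{bM+j}\ge jsa/2$. Thus $\ell$ reaches 1 within $2/(s\sqrt a)+1\le C\sqrt{n\Lambda}$ steps and stays there.

Let $m_0$ be the first index with $V^{m_0+1}>0$, and put $b=b(m_0)$. At earlier steps $\ell^m=\ell^{m-1}=\chi_{b(m)}=0$, and $\ell^{m_0}=0$. It suffices to find $\chi=1$ in one of the rounds $b,\dots,b+J$, where $J=\lceil10\Lambda^7\rceil$. Suppose to the contrary that $\chi=0$ in all of them.

*The first excursion.* Since $\chi_{b+1}=0$, there is a first $m_1>m_0+1$ with $V^{m_1}\le0$, and $m_1\le(b+1)M$. By (9), $\ell^{m_1}>a_b$. In particular $a_b<1$, so
$$\omega:=\min(a_b,1-a_b)\ge c/\Lambda.$$
Within this round, $Q^{m_0+j}\le jsa_b$, and hence $\ell^{m_1}\le s^2M^2a_b$. Therefore $Ms>1$, and so $|\sin(M\vartheta)|\ge\Lambda^{-7}$.

With $Z$ centered at $a_b$, we claim that
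$$|Z^{m_1}|=\omega+O(s).\tag{10}$$
Both $V^{m_0}$ and $V^{m_1}$ lie in $[-s,0]$. Comparison with the fixed point $Z=0$ gives $|Z^{m_1}|\le|Z^{m_0}|\le a_b+s$. Also $|Z^{m_1}|\le1-a_b+s$, because $a_b<\ell^{m_1}\le1$.

For the lower bound, note that $\ell$ is nondecreasing up to time $m_1-1$. If $\ell^{m_1-1}=1$, then $|Z^{m_1-1}|\ge(1-a_b)\cos\vartheta$. Otherwise no projection has been binding since $m_0$. In that case $Z$ has rotated through the upper half-plane, which takes at most $\pi/\vartheta+1$ steps, so $|Z^{m_1-1}|\ge a_b-Cs$. The last step changes $Z$ by $O(s)$. This proves (10).

*The oscillation.* Define
$$W^m=0.99\,(e^{-\mathrm i\vartheta}\cos\vartheta)^{m-m_1}Z^{m_1}.$$
For every round $b'$, the number $a_{b'}+\operatorname{Re}W^m/\cos\vartheta$ lies in $(0,1)$. So $W$ solves the projected recursion in each round with $\chi=0$.

The distance $|Z^m-W^m|$ does not increase within a round. Recentering $Z$ between rounds changes it by at most $C\Lambda^{-10}$. Since $JMs^2\to0$, we have, up to the start of round $b+J$,
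$$|Z^m-W^m|\le\omega/50,\qquad|W^m|\ge0.98\,\omega.$$

At the start of round $b+j$, the sine of the argument of $W$ is $q_j=\sin(\varphi-jM\vartheta)$ for some $\varphi$. Summing geometric series gives
$$\Big|\sum_{j=1}^Jq_j\Big|\le2\Lambda^7,\qquad\sum_{j=1}^Jq_j^2\ge\frac{J-\Lambda^7}2.$$
Because $\max(q_j,0)\ge(q_j^2+q_j)/2$, some $q_j$ is at least $1/8$. At the start of that round,
$$V\ge0.98\,\omega/8-\omega/50>0.$$
So $\chi_{b+j}=1$, a contradiction. ∎

### A.4. Proof of Theorem 2

Work on $\mathcal E$ and on the events of Lemmas 1 and 2. Put $\delta^m=\beta^m-\widehat\beta_N$ and $\kappa=1-\gamma\mu=\|A\|$. Define
$$R_b=\max(n^{-1/2}\kappa^b,R_*),\qquad
R_*=\begin{cases}n^{-15/16},&K\le n^{3/4},\\ N^{-3/4},&K>n^{3/4}.\end{cases}$$
Since $R_*\le N^{-1/2}$ and $C_0$ is arbitrary, it suffices to prove that
$$\|\delta^j-A^{b(j)}\Delta\|\le\Lambda^{-28}R_{b(j)}\qquad\text{for all }j\ge0.\tag{11}$$
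This holds for $j=0$. Assume it for $j\le m$. Below, $j$ ranges over these indices. Then $\|\delta^j\|\le CR_{b(j)}$. For $b\le b(m)$, Lemma 1(a,d) gives
$$U_b:=H\delta^{bM}-\widehat\Sigma^{-1}\nabla T_N(\beta^{(b)}),\qquad\|U_b\|\le n^{-1/40}R_b.\tag{12}$$

**Step 1. Active observations have small residuals.** Put $\sigma_j=R_{b(j)}+\Lambda/n$. We show that
$$i\text{ active at step }j\ \Longrightarrow\ |e_i^j|\le C\nu\sigma_j,\tag{13}$$
$$\|F^j\|\le C(\nu R_{b(j)}+\Lambda/n).\tag{14}$$

Assume inductively that $\|F^l\|\le C_1\sigma_l$ for $l<j$. By (3) and (12), $\|\beta^{l+1}-\beta^l\|\le(C_1+C)h\sigma_l$.

Let $k=\lceil\sigma_j^{-1/2}\rceil\le\sqrt n$, and consider the indices $\max(0,j-k-M)\le l\le j$. Since $h(k+M)\le2\nu$, we have $\sigma_l\le2\sigma_j$ in this window. Each residual therefore varies by at most $C(C_1+1)\nu\sigma_j$ there. Also $h/k\le\nu\sigma_j$.

So there is $C_2$, depending on $C_1$, with the following property. If $|e_i^j|>C_2\nu\sigma_j$, then $e_i^l$ has constant sign and modulus above $h/k$ throughout the window. By (3), $k$ such steps drive $\alpha_i$ to the corresponding endpoint of $[\tau-1,\tau]$. If the window contains 0, then $\alpha_i$ starts at that endpoint. The window also contains the start of the current round. Hence $i$ is inactive.

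Lemma 1(b) now gives $\|F^j\|\le C_3(C_2\nu\sigma_j+\Lambda/n)$, with $C_3$ independent of $C_1$. Taking $C_1=2C_3$ closes the induction for large $n$ and proves (13) and (14).

**Step 2. Accumulation of errors.** Summing (3) over a round gives
$$\delta^{(b+1)M}=A\delta^{bM}+\gamma U_b+h\sum_{b(j)=b}F^j.$$
Hence, with $b=b(m+1)$,
$$\|\delta^{m+1}-A^b\Delta\|\le C\gamma R_b+2h\sum_{j\le m}\kappa^{b-b(j)}\big(\|U_{b(j)}\|+\|F^j\|\big).\tag{15}$$
We have $\kappa^{b-b'}R_{b'}\le R_b$ for $b'\le b$. The value $R_*$ is reached within $C\Lambda/\gamma$ rounds. Together with $\gamma\sum_{l\ge0}\kappa^l=1/\mu$, these facts give
$$h\sum_j\kappa^{b-b(j)}R_{b(j)}\le C\Lambda R_b,\qquad
h\sum_{j:\,nR_{b(j)}\ge\Lambda^{30}}\kappa^{b-b(j)}\le Cn\Lambda^{-30}R_b.$$
By (12) and (14), the right side of (15) is therefore at most $(C\Lambda^{-29}+2\Xi)R_b$, where
$$\Xi=h\sum_{j:\,nR_{b(j)}<\Lambda^{30}}\|F^j\|/R_{b(j)}.$$
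It remains to show that $\Xi\le C\Lambda^{-38}$. The sum is empty when $K\le n^{3/4}$, so let $K>n^{3/4}$.

**Step 3. Reduction to active times.** Write $t=nR_{b(j)}$. If $t<\Lambda^{-2}$, then $n|e_i^j|\ge\Lambda^{-1}-C\Lambda^{-2}$ for every $i$, by Lemma 2(a). By (13), no observation is active and $F^j=0$.

Now consider the steps with $\Lambda^{-2}\le t<\Lambda^{30}$, which form an interval. Here $R_{b(j)}>R_*$ and $\gamma b(j)\ge c\log n$. Eigenvalues of $H$ larger than $\mu$ then contribute only $O(n^{-c})R_{b(j)}$ to $A^{b(j)}\Delta$. So (11) gives $n\delta^j=t\{u+O(\Lambda^{-28})\}$. Using $Hu=\mu u$ and (12), we obtain
$$ne_i^j=d_i-tv_i+O(t\Lambda^{-28}),\qquad
nx_i^\top\widehat\Sigma^{-1}\nabla T_N(\beta^{(b(j))})=\mu tv_i+O(t\Lambda^{-28}).\tag{16}$$
Also, (13) becomes
$$i\text{ active at step }j\ \Longrightarrow\ n|e_i^j|\le C\Lambda^{-70}.\tag{17}$$

Let $\mathcal T_i$ be the number of these steps at which $i$ is active. If $\mathcal T_i>0$, then $|d_i|\le C\Lambda^{30}$. By Lemma 1(b), at most $C\Lambda^{30}$ observations qualify. Each active observation contributes $O(1/n)$ to $F^j$, so $\Xi\le C\Lambda^2\sum_ih\mathcal T_i$. It suffices to prove
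$$h\mathcal T_i\le C\Lambda^{-70}\qquad\text{for every }i.\tag{18}$$
We treat $d_i>0$. For $d_i<0$, replace $e_i$ by $-e_i$, and measure $\alpha_i$ and $\psi_\tau$ downward from $\tau$ instead of upward from $\tau-1$.

**Step 4. Observations that are not slow.** Let $d_i>\Lambda^3$. By (3), (14) and (16),
$$ne_i^{j+1}-ne_i^j=h\{\mu(d_i-ne_i^j)+O(\Lambda^2)\}.$$
While $ne_i^j\le d_i/2$, it increases by at least $h$ per step. Once it exceeds $d_i/2$, it stays above that level throughout the interval. It thus spends at most $C\Lambda^{-70}/h+1$ steps in the range (17). This proves (18).

**Step 5. Slow observations.** Let $i$ be slow. By Lemma 2(a,b), $c/\Lambda\le|t_i|\le\Lambda^7$.

If $|t-t_i|\ge\Lambda^{-10}/2$, then $t\le3\Lambda^{17}|t-t_i|$. So (16) gives
$$n|e_i^j|\ge(\Lambda^{-4}-C\Lambda^{-11})|t-t_i|,$$
and $i$ is inactive by (17). We may therefore assume $t_i>0$ and restrict attention to the consecutive rounds with $|t-t_i|\le\Lambda^{-10}$.

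In these rounds, Lemma 2(c) and (16) give $n|e_l^j|\ge\Lambda^{-4}/2$ for all $l\ne i$. So no other observation is active.

Near $t_i$, one round changes $t$ by at most $C\nu\Lambda^7$. The first of these rounds therefore has $t-t_i\ge\Lambda^{-10}/2$. At its first step, $e_i^j<0$ and $\alpha_i^j=\alpha_i^{j-1}=\tau-1$.

Now set
$$Q^j=\frac{e_i^j}{hs_i},\qquad\ell^j=\alpha_i^j-\tau+1,\qquad\chi_b=\psi_\tau(e_i^{bM})-\tau+1,\qquad
a_b=\frac{x_i^\top\widehat\Sigma^{-1}\nabla T_N(\beta^{(b)})}{s_i^2}.$$
Then (3) and (4) reduce exactly to (8), with $s=s_i$. By (16), $|a_b-a|\le C\Lambda^{-10}$ for $a=\mu d_i/(ns_i^2)$. Lemma 2(a,d,e) supplies the remaining hypotheses of Lemma 3. Hence
$$h\mathcal T_i\le C\Lambda^7(\gamma+h\sqrt n)\le C\Lambda^{-93}.$$
This proves (18), and therefore (11) for $j=m+1$. ∎

### A.5. Proof of Theorem 3

Put $w_n=\sqrt{K-1}\,\kappa^B$ and $\zeta_n=\sqrt{N/(K-1)}\,\Delta$. Theorem 2 gives
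$$\sqrt N(\beta^{(B)}-\widehat\beta_N)=\sqrt{K-1}\,A^B\zeta_n+o_p(1+w_n).\tag{19}$$
If $w_n\to0$, the right side tends to zero in probability. Conversely, its projection by $P_\mu$ is $w_nP_\mu\zeta_n+o_p(1+w_n)$. By (7), $P_\mu\zeta_n$ has a limit that is almost surely nonzero. So (19) tends to zero only if $w_n\to0$.

Now
$$-2\log w_n=2\mu\gamma B\{1+O(\gamma)\}-\log(K-1),$$
and $\gamma\log K\to0$ by C4. Hence $w_n\to0$ is equivalent to (5). This proves (i).

For (ii), the matrix $A$ is positive definite and commutes with $\Omega=\tau(1-\tau)H^{-2}$. The hypothesis therefore implies that $\sqrt{K-1}\,A^B$ converges and that $w_n$ is bounded. The conclusion follows from (7) and (19). ∎
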